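# Kemeny's Rule Attains the Minimax Error Exponent in Two-Class Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to merge gene rankings from several studies is Kemeny's rule, which minimizes the total number of pairwise disagreements. Huang (2019) used large deviations to compare aggregation methods in a two-class model, but that theory covers only methods that add up a score for each rank. We develop the corresponding theory for Kemeny's rule. We assume that the statistics behind the ranks are independent, with continuous distributions depending only on the list and the class. A fixed, known fraction of the $n$ genes is differentially expressed (DE), and the number $J$ of lists tends to infinity.

Suppose that the lists put a DE gene ahead of a non-DE gene with average probability at least $p\in(\frac12,1)$. Let $\mu$ be the logistic shift with this accuracy, and let $E_*=\log\frac{\sinh(\mu/2)}{\mu/2}$. If $\liminf(\log n)/J>E_*$, the worst-case misclassification rate of Kemeny's rule is $e^{-J(E_*+o(1))}$. No procedure has a better worst-case exponent, even if it is given the statistics and their distributions. If $\limsup(\log n)/J<E_*$, Kemeny's rule makes no error with probability tending to one.

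For identical lists with positive continuous densities and stochastically ordered classes, we find the exact exponent of Kemeny's rule. It equals the Bayes exponent if and only if the ROC curve is that of a logistic shift. In Huang's limit, where $n\to\infty$ first, a fixed continuous rank score is minimax for at most one $p$, and Borda's score for none. Although Kemeny's rule is NP-hard, our results hold for every ordering that cannot be improved by moving one gene. Such an ordering can be found in polynomial time.

# Chapter 1. Introduction

Expression measurements from different platforms are hard to compare, so meta-analyses often work with ranked lists of genes. The analyst rarely knows how good each list is, or what distributions produced it. This raises a basic question: which aggregation rule gives the best guarantee when we know only that the lists are, on average, better than chance?

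In the two-class model with independent statistics, and at the level of the error exponent, we show that Kemeny's rule gives the best possible guarantee. It does so at every level of accuracy at once, without being told that level.

## 1.1 Background

Kemeny's rule [12] returns the ordering with the smallest total Kendall distance to the input lists. It is the benchmark behind the Markov chain methods of Dwork et al. [7], and variants of it are optimized directly in genomic applications [14]. Its classical statistical justification is parametric: it is the maximum likelihood estimator in Condorcet's noise model [19].

Huang [10] proposed a nonparametric way to judge aggregation rules. Genes are DE or non-DE, each list ranks them by a noisy statistic, and a rule is measured by the exponential rate at which its error decays with the number of lists. Huang observed that many aggregation algorithms resist such an analysis, and carried it out for rules that sum a score over the lists.

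## 1.2 Challenges in Analyzing Kemeny's Rule

**No formula.** The place of one gene depends on all the others, through an optimization problem that is NP-hard [2], even for three lists [16].

**Ties within each class.** Two genes of the same class are equally likely to appear in either order, so the ordering within a class is decided by noise. This noise cannot be ignored. A gene near the decision boundary is classified by comparison with the luckiest non-DE genes and the unluckiest DE genes, and the rule itself decides which genes those are.

Our main technical result identifies the distributions of these two groups in closed form. Both the minimax theorem and the exact exponent follow from it.

# Chapter 2. Review of Existing Results

## 2.1 Additive Approaches

The closest earlier work is [10]. It treats identically distributed lists with bounded likelihood ratios, letting $n\to\infty$ and then $J\to\infty$. There the best exponent is the Chernoff information, and a classifier with estimated scores, PR-Ranker, attains it. A fixed score attains it only if the score is affine in the log posterior odds.

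Gao, Lu and Zhou [9] found the exact optimal exponent for the related problem of aggregating categorical labels. Ahsen, Vogel and Stolovitzky [1] weight ranked lists by unsupervised estimates of their accuracy.

## 2.2 Approaches Based on Pairwise Comparisons

Caragiannis, Procaccia and Shah [3] proved that Kemeny's rule has optimal sample complexity in the Mallows model, where it is the maximum likelihood estimator. Korba, Clémençon and Sibony [13] obtained exponential rates when the pairwise probabilities are transitive and bounded away from $\frac12$. That condition fails within our two classes.

The natural adaptation of their argument is to require that every DE gene beat every non-DE gene by majority. A union bound then gives exact recovery when
$$\limsup\frac{\log n}{J}<-\tfrac14\log\big(4p(1-p)\big).$$
This threshold is not sharp. Its ratio to our $E_*$ tends to $\frac23$ as $p\downarrow\frac12$, and to $\frac12$ as $p\uparrow1$.

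Optimal top-$k$ selection has also been studied for independent pairwise comparisons [4, 18]. In our problem the comparisons within a list are strongly dependent.

## Discussion

To our knowledge, neither an exact error exponent nor a sharp nonparametric minimax property was known for Kemeny's rule in this setting. We draw on the following existing ideas.

- Working only with single-element moves is the method of local median orders of Havet and Thomassé [20].
- The distributions we find solve an entropy-constrained version of the game defining maximal lotteries [8]. Entropy-regularized versions of this game appear in [15].
- Proving minimaxity through a least favorable pair of distributions follows Huber [11].
- The role of the logistic model echoes the local optimality of the Wilcoxon test for logistic shifts [17]. Here the connection holds at every signal strength.

# Chapter 3. Theoretical Analysis

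## 3.1 General Setup of the Problem

Fix $d\in(0,1)$. There are $n\ge1/d$ genes. A uniformly random set of $n_1=\lfloor dn\rfloor$ of them is DE, and $n_0=n-n_1$. Given this set, the statistics $T_i^j$, for $i\le n$ and $j\le J$, are independent. Their continuous distribution function is $F_j$ for non-DE genes and $\widetilde F_j$ for DE genes. List $j$ orders the genes by increasing $T_i^j$.

A *model* is a family $(F_j,\widetilde F_j)_{j\le J}$. The *accuracy* of list $j$ is
$$p_j=\int\widetilde F_j\,dF_j .$$
This is the probability that it puts a given DE gene ahead of a given non-DE gene, or equivalently the area under its ROC curve. Let $\mathcal M_J(p)$ be the set of all models with $J^{-1}\sum_jp_j\ge p$. The lists may all differ, and some may be pure noise or point the wrong way.

The *cost* of an ordering is the number of pairs on which it disagrees with a list, summed over the lists. Kemeny's rule minimizes the cost. Call an ordering *stable* if its cost cannot be lowered by removing one gene and reinserting it elsewhere. Every minimizer is stable. Since the cost is an integer at most $Jn^2$, repeated improving moves reach a stable ordering in polynomial time.

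The *Kemeny classifier* takes any stable ordering and declares its first $n_1$ genes DE. Our results hold however that ordering is chosen. The loss $\mathcal L_{\mathcal C}$ of a classifier $\mathcal C$ is the expected fraction of misclassified genes.

We let $J\to\infty$ with $n=n_J$, and write $\kappa_J=(\log n)/J$. Since $n_J$ may grow arbitrarily fast, the results also cover the iterated limit of [10].

## 3.2 Main Results

For $\theta>0$ and $u\in[0,1]$ define
$$G_\theta(u)=\frac1\theta\log\big(1+(e^\theta-1)u\big),\qquad \psi(\theta)=\log\frac{\sinh(\theta/2)}{\theta/2},$$
with $G_0(u)=u$ and $\psi(0)=0$. The function $\psi$ is an increasing bijection of $[0,\infty)$.

The *logistic model* with shift $\mu>0$ has $F_j(t)=1/(1+e^{-t})$ and $\widetilde F_j(t)=F_j(t+\mu)$. Its ROC curve and accuracy are
$$R_\mu(u)=\frac{e^\mu u}{1+(e^\mu-1)u},\qquad \int_0^1R_\mu(u)\,du=\frac{e^\mu(e^\mu-1-\mu)}{(e^\mu-1)^2}.$$
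The accuracy increases from $\frac12$ to $1$ with $\mu$. Let $\mu(p)$ be the shift with accuracy $p$, and put $E_*(p)=\psi(\mu(p))$.

**Theorem 3.2.1.** *Let $p\in(\frac12,1)$.*

*(a) If $\liminf\kappa_J>E_*(p)$, then*
$$\lim_J\frac1J\log\sup_{\mathcal M_J(p)}\mathcal L_{\rm Kem}=\lim_J\frac1J\log\inf_{\mathcal C}\sup_{\mathcal M_J(p)}\mathcal L_{\mathcal C}=-E_*(p).$$
*The infimum may include classifiers that are given the statistics and the model. In the logistic model of accuracy $p$, every classifier makes an error with probability tending to one.*

*(b) If $\limsup\kappa_J<E_*(p)$, the Kemeny classifier makes no error with probability tending to one, uniformly over $\mathcal M_J(p)$.*

For an individual model we can say more.

**Assumption 3.2.2.** *All lists share the same pair $(F,\widetilde F)$. Both distributions are carried by a common open interval, on which they have positive continuous densities. Moreover $\widetilde F\ge F$ and $\widetilde F\ne F$.*

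Let $R=\widetilde F\circ F^{-1}$ be the ROC curve. Let $\nu$ be the uniform law on $[0,1]$, and let $\widetilde\nu$ have distribution function $R$. Put
$$\alpha_\theta(u)=\tfrac12-G_\theta(u),\qquad\widetilde\alpha_\theta(u)=\tfrac12-G_\theta(1-R(u)).$$
Write $Qf=\int f\,dQ$, and let $H$ denote relative entropy. With $Q$ ranging over probability measures on $[0,1]$, define
$$I=\inf\{H(Q|\nu):\ Q\alpha_\theta\ge0\ge Q\widetilde\alpha_\theta\text{ for some }\theta\ge0\},$$
$$\widetilde I=\inf\{H(Q|\widetilde\nu):\ Q\widetilde\alpha_\theta\ge0\ge Q\alpha_\theta\text{ for some }\theta\ge0\}.$$
Set $E_{\rm Kem}=\min(I,\widetilde I)$. The Chernoff information is $C=-\log\min_{0\le s\le1}\int_0^1(R')^s\,du$.

**Theorem 3.2.3.** *Suppose Assumption 3.2.2 holds, and let $p$ be the accuracy of the lists.*

*(a) If $\liminf\kappa_J>E_{\rm Kem}$, then $J^{-1}\log\mathcal L_{\rm Kem}\to-E_{\rm Kem}$, and the Kemeny classifier makes an error with probability tending to one.*

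*(b) If $\limsup\kappa_J<E_{\rm Kem}$, it makes no error with probability tending to one.*

*(c) We have $E_*(p)\le E_{\rm Kem}\le C$. The equality $E_{\rm Kem}=C$ holds if and only if $R=R_\mu$ for some $\mu>0$.*

## 3.3 Motivation

This section is heuristic and is not used in the proofs.

Consider the leading fraction $e^{-Jh}$ of the non-DE genes in a stable ordering. A group of that size can have any distribution of quantiles whose relative entropy is at most $h$. If another such group beat the leading one, its members would move ahead. The leading group should therefore be a best reply to itself in a zero-sum game with an entropy constraint.

The best reply to a distribution function $G$ has density proportional to $e^{-\theta G}$. The solution of $G'\propto e^{-\theta G}$ is $G_\theta$, whose relative entropy is $\psi(\theta)$.

Now $e^{\theta G_\theta(u)}$ is *linear* in $u$. The Chernoff bound for a DE gene to lose to the leading non-DE genes therefore depends on the model only through the accuracy. This is the source of the minimax property.

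## 3.4 Notations

Except in Lemma 3.6.3, we condition on the set of DE genes. Identify each gene with its vector of statistics, whose law is $P$ for non-DE genes and $\widetilde P$ for DE genes. The *margin* of $x$ over $y$ is
$$m(x,y)=\frac1{2J}\sum_j\operatorname{sgn}(y_j-x_j).$$
It is antisymmetric and bounded by $\frac12$ in absolute value. Define
$$a_\theta(x)=\frac12-\frac1J\sum_jG_\theta(F_j(x_j)),\qquad\widetilde a_\theta(x)=\frac12-\frac1J\sum_jG_\theta(1-\widetilde F_j(x_j)).$$
A set used as an argument, as in $m(x,B)$ or $a_\theta(B)$, denotes the average over that set.

Since $\theta G_\theta(u)=\Lambda(\theta)$ is the cumulant generating function of a Bernoulli variable, we have $G_\theta(u)=\int_0^1\Lambda'(s\theta)\,ds$ and $0\le\Lambda''\le\frac14$. Hence
$$0\le a_{\theta'}-a_\theta\le(\theta-\theta')/8\qquad(\theta'\le\theta).\tag{3.1}$$
Direct differentiation gives
$$G_\theta'(u)=\exp\{\psi(\theta)+\theta(\tfrac12-G_\theta(u))\}.\tag{3.2}$$
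Let $P_\theta$ be the product law with marginal distribution functions $G_\theta\circ F_j$. Then
$$\frac{dP_\theta}{dP}=e^{J(\psi(\theta)+\theta a_\theta)},\qquad\int m(x,y)\,P_\theta(dy)=a_\theta(x).\tag{3.3}$$

Negating the statistics, exchanging the classes and reversing the ordering preserves stability and exchanges $a_\theta$ with $\widetilde a_\theta$. We call the resulting version of a statement its *mirror image*.

Finally, the *depth* of a number $k\ge1$ is $\tau(k)=J^{-1}\log(n/k)$.

## 3.5 Stable Orderings and Regular Outcomes

Number the places in an ordering as $-n_1,\dots,-1,1,\dots,n_0$, and let $\pi(x)$ be the place of gene $x$. The genes declared DE are those with $\pi(x)<0$. Let $\ell$ be the number of non-DE genes among them. Exactly $\ell$ DE genes have $\pi(x)>0$, so there are $2\ell$ errors.

The blocks on the two sides of the cut are
$$B_k=\{x:1\le\pi(x)\le k\},\qquad\widetilde B_k=\{x:-k\le\pi(x)\le-1\}.$$
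Define $\Phi_x(0)=0$, $\Phi_x(k)=-k\,m(x,B_k)$ and $\Phi_x(-k)=k\,m(x,\widetilde B_k)$. Moving $x$ from just ahead of $y$ to just behind $y$ adds $2J\,m(x,y)$ to the cost. In a stable ordering, therefore,
$$\Phi_x(k)\le\Phi_x(\pi(x))\le\tfrac12|\pi(x)|\qquad(-n_1\le k\le n_0).\tag{3.4}$$

The next lemma collects the probabilistic estimates needed to study these blocks. Its proof is in Appendix A.1.

**Lemma 3.5.1.** *There is a sequence $\epsilon_J\to0$, depending only on $d$, with the following property. For large $J$, with probability at least $1-e^{-J^{3/2}}$, the statements below and their mirror images hold for all $\theta\in[0,1/\epsilon_J]$.*

*(i) For every set $B$ of at least $J$ non-DE genes and every $x\in\mathbb R^J$,*
$$\psi(\theta)+\theta a_\theta(B)+2\big(m(x,B)-a_\theta(x)\big)^2\le\tau(|B|)+\epsilon_J.$$

*(ii) At least $ne^{-J(\psi(\theta)+\epsilon_J)}$ non-DE genes satisfy $a_\theta\ge-\epsilon_J$, provided this number is at least $J^2$.*

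Call such an outcome *regular*. A *regular sequence* specifies, for infinitely many $J$, a value of $n$, a model, a regular outcome and a stable ordering. Arguments along a regular sequence are deterministic.

A sequence of sets $B$ is *$\theta$-typical* if $\sup_x|m(x,B)-a_\theta(x)|\to0$. Part (i) of the lemma immediately gives the following.

**Corollary 3.5.2.** *Along a regular sequence, let $B$ consist of at least $J$ non-DE genes. If $\limsup\tau(|B|)\le\psi(\theta)$ and $\liminf\theta a_\theta(B)\ge0$, then $B$ is $\theta$-typical and $\tau(|B|)\to\psi(\theta)$.*

Adding $o(|B|)$ DE genes to $B$ changes none of these limits. We say that an event has *overwhelming probability* if it fails with probability $O(e^{-J^{3/2}})$.

## 3.6 Proof of Theorems 3.2.1 and 3.2.3

### Proof Outline

**Part I.** We show that a block of depth $\psi(\theta)$ is $\theta$-typical, provided it is exponentially larger than the number of errors.

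**Part II.** We bound from below the loss of a classifier with unrestricted information.

**Part III.** We use Part I to reduce the errors of a stable ordering to large deviations of a single gene. Evaluating those deviations gives both theorems.

### The Behavior of the Blocks Next to the Cut

**Proposition 3.6.1.** *Along a regular sequence, suppose that $\tau(k)\to\psi(\theta)$ and $\liminf\tau(\ell+1)\ge\psi(\theta)$.*

*(i) If $\theta>0$, then $a_\theta(x)\ge-o(1)$ and $\widetilde a_\theta(x)\ge-o(1)$, uniformly over genes with $|\pi(x)|\le k$.*

*(ii) If $\liminf\tau(\ell+1)>\psi(\theta)$, then uniformly in $x$,*
$$m(x,B_k)=a_\theta(x)+o(1),\qquad m(x,\widetilde B_k)=-\widetilde a_\theta(x)+o(1),$$
*provided $k\le n_0$ in the first formula and $k\le n_1$ in the second.*

*Proof.* By symmetry we need only treat $a_\theta$ and $B_k$.

(i) Fix $0<\theta'<\theta$. We first find one $\theta'$-typical block.

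Let $V$ be the set of non-DE genes with $a_{\theta'}\ge-\epsilon_J$. The number $ne^{-J(\psi(\theta')+\epsilon_J)}$ is exponentially larger than $\ell+1$, so Lemma 3.5.1(ii) shows that $|V|$ is at least this large. At most $\ell$ members of $V$ have negative places. Hence at least $|V|/3$ of them have places in $[|V|/3,n]$.

Since $\log(3n/|V|)=O(J)$, this range is covered by $O(J^2)$ intervals of the form $[s,(1+1/J)s]$. One interval contains the places of a set $V'\subset V$ with $|V'|\ge c|V|/J^2$, for a constant $c>0$. By Corollary 3.5.2, $V'$ is $\theta'$-typical.

Let $k'$ be the largest place of a member of $V'$. For $x\in V'$, inequality (3.4) gives $\Phi_x(\pi(x))\ge0$, and $k'-\pi(x)\le k'/J$. Thus $\Phi_x(k')\ge-k'/(2J)$, that is, $m(x,B_{k'})\le1/(2J)$. Averaging over $V'$ and using its typicality,
$$a_{\theta'}(B_{k'})=m(B_{k'},V')+o(1)\ge-o(1).$$
Also $k'\ge|V|/3$, and $B_{k'}$ contains at most $\ell=o(k')$ DE genes. A second application of Corollary 3.5.2 shows that $B_{k'}$ is $\theta'$-typical and that $\tau(k')\to\psi(\theta')$.

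In particular $k=o(k')$. If $|\pi(x)|\le k$, then (3.4) gives $-k'm(x,B_{k'})\le k/2$, so $a_{\theta'}(x)\ge-o(1)$. By (3.1),
$$a_\theta(x)\ge-(\theta-\theta')/8-o(1).$$
Letting $\theta'\uparrow\theta$ proves (i).

(ii) Now $k$ is exponentially larger than $\ell+1$. We have $\theta a_\theta(B_k)\ge-o(1)$, by (i) if $\theta>0$ and trivially if $\theta=0$. Corollary 3.5.2 applies. ∎

The proposition also describes Kemeny's rule on pure noise.

**Corollary 3.6.2.** *Let the lists be independent uniform permutations, with ranks $r_i^j$. Fix $\theta,\eta>0$, and suppose that $\tau(k)\to\psi(\theta)$ and $\liminf J^{-1}\log k>0$. With probability tending to one, the first $k$ genes of every stable ordering include all genes with*
$$J^{-1}\textstyle\sum_jG_\theta(r_i^j/n)\le\frac12-\eta,$$
*and include no gene for which this average is at least $\frac12+\eta$.*

The score here is an increasing function of $\prod_j\big(r_i^j+n/(e^\theta-1)\big)$. Up to the slack $\eta$, Kemeny's rule therefore selects by a shifted version of the rank product of [21].

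*Proof.* Take $n_1=\ell=0$. The statements about $a_\theta$ and $B_k$ above hold with the same proofs. Since $n$ is exponentially large, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_{i,j}|r_i^j/n-F_j(T_i^j)|\to0$ in probability. The exclusion now follows from Proposition 3.6.1(i).

If the inclusion failed along a regular sequence, a gene with $a_\theta(x)\ge\eta/2$ would have place $k'>k$. On a subsequence $\tau(k')\to\psi(\theta')$ with $\theta'\le\theta$. Proposition 3.6.1(ii) and (3.1) give $m(x,B_{k'})>0$, contradicting (3.4). ∎

### Optimal Unrestricted Inference

**Lemma 3.6.3.** *Suppose Assumption 3.2.2 holds and $\liminf\kappa_J>C$. Then every classifier, even one given the statistics and the model, has $\liminf J^{-1}\log\mathcal L\ge-C$. It makes an error with probability tending to one.*

*Proof.* The measure $\min(P,\widetilde P)$ has mass $\omega=e^{-J(C+o(1))}$ by Chernoff's theorem. We can therefore generate the data by marking each gene independently with probability $\omega$, where marked genes of both classes have the same law.

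Reveal the marks and the classes of all unmarked genes. The numbers $N_0,N_1$ of marked genes in the two classes are then known, but all assignments of classes with these counts are equally likely. The conditional expected number of errors is at least $\min(N_0,N_1)$. The conditional probability of no error is at most $\binom{N_0+N_1}{N_0}^{-1}$. Finally $N_i/(n_i\omega)\to1$ in probability, since $n_i\omega\to\infty$. ∎

### Asymptotic Error Analysis

The next two propositions apply to any sequence of models, with lists that need not be identical.

Fix $E\ge0$. For $\eta>0$, let $S_\eta$ be the set of $x$ for which some $\theta\in[0,\psi^{-1}(E)]$ satisfies
$$\widetilde a_\theta(x)\le\eta\quad\text{and}\quad\big(a_\theta(x)\ge-\eta\ \text{ or }\ \theta=0\big).$$
Let $\widetilde S_\eta$ be its mirror image, with $a_\theta$ and $\widetilde a_\theta$ exchanged.

**Proposition 3.6.4.** *Suppose that*
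$$\lim_{\eta\downarrow0}\limsup_J\frac1J\log\max\{P(S_\eta),\widetilde P(\widetilde S_\eta)\}\le-E.\tag{3.5}$$

*(a) If $\liminf\kappa_J>E$ and $\delta>0$, then with overwhelming probability every stable ordering has $\ell\le ne^{-J(E-\delta)}$.*

*(b) If $\limsup\kappa_J<E$, then with probability tending to one every stable ordering has $\ell=0$.*

*Proof.* For a given $\eta>0$, call a gene *exceptional* if it is non-DE and lies in $S_\eta$, or is DE and lies in $\widetilde S_\eta$. In Steps 1 and 2 we consider a regular sequence with
$$\ell\ge1,\qquad\tau(\ell)\to\psi(\theta)<E.$$

**Step 1: unexceptional errors lie near the cut.** Let $w$ be the largest of $\ell$ and the numbers $|\pi(x)|$ with $x$ misclassified and not exceptional. We claim that $\tau(w)\to\psi(\theta)$.

Otherwise $\tau(w)\to\psi(\theta')$ on a subsequence, for some $\theta'<\theta$. By symmetry we may assume that $\pi(x)=-w$ for an unexceptional non-DE gene $x$. Inequality (3.4) gives $m(x,\widetilde B_w)\ge0$. Proposition 3.6.1 then gives $\widetilde a_{\theta'}(x)\le o(1)$, and also $a_{\theta'}(x)\ge-o(1)$ if $\theta'>0$. So $x\in S_\eta$ for large $J$, a contradiction.

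Let $W=\{x:|\pi(x)|\le w\}$. By Proposition 3.6.1(i),
$$\theta a_\theta\ge-o(1),\qquad\theta\widetilde a_\theta\ge-o(1)\qquad\text{uniformly on }W.\tag{3.6}$$
By the definition of $\widetilde S_\eta$, it follows for large $J$ that
$$a_\theta(x)>\eta\quad\text{for every unexceptional DE gene }x\in W.\tag{3.7}$$

**Step 2: there cannot be many such errors.** Suppose also that $\ell\ge e^{cJ}$ for some $c>0$, and that only $o(\ell)$ genes are exceptional. We derive a contradiction.

Uniformly over $x$ and over sets $A\subset W$ contained in one class,
$$\sum_{y\in A}m(x,y)=\begin{cases}|A|\,a_\theta(x)+o(|A|+\ell),&A\text{ non-DE},\\-|A|\,\widetilde a_\theta(x)+o(|A|+\ell),&A\text{ DE}.\end{cases}\tag{3.8}$$
This is trivial when $|A|\le\ell/J$. For any sequence of larger sets it follows from (3.6) and Corollary 3.5.2 or its mirror image.

Fix $\zeta>0$, and let $A$ be the set of misclassified DE genes in $W$ with $\widetilde a_\theta>\zeta$. Sum (3.8) over $x\in A$. By antisymmetry,
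$$0\le-\zeta|A|^2+|A|\,o(\ell),$$
so $|A|=o(\ell)$. Letting $\zeta\to0$ slowly, we obtain a set $X\subset W$ of $(1-o(1))\ell$ misclassified DE genes on which $a_\theta>\eta$ and $\widetilde a_\theta\le o(1)$. By (3.8), for $x\in X$ and $U\subset W$,
$$\sum_{y\in U}m(x,y)\ge\eta\,\#\{\text{non-DE genes in }U\}-o(|U|+\ell).\tag{3.9}$$

Let $x$ be the last member of $X$, at place $k$. With $U=B_k$, the left side of (3.9) is at most zero by (3.4), and $U$ contains at least $k-\ell$ non-DE genes. Hence $k\le(1+o(1))\ell$.

The mirror argument gives a block $\widetilde B_{\widetilde k}\subset W$, with $\widetilde k\le(1+o(1))\ell$, containing $(1-o(1))\ell$ non-DE genes. Now take $U=\widetilde B_{\widetilde k}\cup B_k$. The left side of (3.9) is $\Phi_x(-\widetilde k)-\Phi_x(k)\le0$. The right side is at least $(\eta-o(1))\ell$. This is the required contradiction.

**Step 3: proof of (a).** We may assume $\delta<E$. Choose $\eta$ so that both probabilities in (3.5) are eventually at most $e^{-J(E-\delta/3)}$. By the binomial tail bound, with overwhelming probability at most $2ne^{-J(E-\delta/2)}$ genes are exceptional.

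Suppose that for infinitely many $J$ some regular outcome with this property has a stable ordering with $\ell>ne^{-J(E-\delta)}$. Then $\ell$ is exponentially large, $o(\ell)$ genes are exceptional, and $0\le\tau(\ell)\le E-\delta$. A subsequence on which $\tau(\ell)$ converges contradicts Step 2.

**Step 4: proof of (b).** It suffices to treat subsequences on which $\kappa_J\to\psi(\theta)<E$. By (3.5), we can choose $\eta$ so that with probability tending to one no gene is exceptional.

Call a pair consisting of a DE gene $x$ and a non-DE gene $y$ an *upset* if
$$\theta\widetilde a_\theta(x)\ge-\eta^2/2,\qquad\theta a_\theta(y)\ge-\eta^2/2,\qquad a_\theta(x)>\eta,\qquad m(x,y)\le0.$$
By the mirror image of (3.3), the first condition has probability at most $e^{-J(\psi(\theta)-\eta^2/2)}$. Given $x$ with $a_\theta(x)>\eta$, the second and fourth conditions have probability at most
$$e^{-J(\psi(\theta)-\eta^2/2)}P_\theta\big(m(x,\cdot)\le0\big)\le e^{-J(\psi(\theta)-\eta^2/2)}e^{-2J\eta^2},$$
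by (3.3) and Hoeffding's inequality. The expected number of upsets is thus at most $e^{-J\eta^2+o(J)}$.

If (b) fails, there is a regular sequence with no exceptional genes, no upsets and $\ell\ge1$. Pass to a subsequence on which $\tau(\ell)$ converges. If the limit is below $\psi(\theta)$, then $\ell$ is exponentially large, contradicting Step 2. So the limit is $\psi(\theta)$.

By Step 1, all misclassified genes lie in $W$. Since $W$ occupies consecutive places, it contains a non-DE gene $y$ immediately ahead of a DE gene $x$. Stability gives $m(x,y)\le0$. By (3.6) and (3.7) the pair is an upset, a contradiction. ∎

**Proposition 3.6.5.** *Suppose that for some $\theta\ge0$, $\gamma>0$ and finite $E<\liminf\kappa_J$,*
$$\liminf_J\frac1J\log P(a_\theta\ge\gamma,\ \widetilde a_\theta\le-\gamma)\ge-E,$$
*or that the mirror image of this bound holds. Then for each $\delta>0$, with overwhelming probability every stable ordering has $\ell\ge ne^{-J(E+\delta)}$.*

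*Proof.* We may assume $E+\delta<\liminf\kappa_J$. With overwhelming probability, more than $ne^{-J(E+\delta)}$ non-DE genes satisfy the two inequalities. Suppose that along a regular sequence with this property, $\ell<ne^{-J(E+\delta)}$. Then one such gene $x$ has a place $k>0$.

By (3.3), $P(a_\theta\ge0)\le e^{-J\psi(\theta)}$. Hence $\psi(\theta)\le E<\liminf\tau(\ell+1)$, and Proposition 3.6.1(ii) applies at all depths up to $\psi(\theta)$. Pass to a subsequence on which $\tau(k)\to t\in[0,\infty]$.

If $t\le\psi(\theta)$, then (3.1) gives $m(x,B_k)\ge\gamma-o(1)$. Thus $\Phi_x(k)<\Phi_x(0)$, contradicting (3.4).

If $t>\psi(\theta)$, put $k'=\lceil n_1e^{-J\psi(\theta)}\rceil$. Then $k=o(k')$, and
$$\Phi_x(-k')\ge(\gamma-o(1))k'>k/2.$$
This also contradicts (3.4). ∎

### Proof of the Main Results

*Proof of Theorem 3.2.1.* Write $\mu=\mu(p)$ and $E=\psi(\mu)$, and take any sequence of models in $\mathcal M_J(p)$. Since $\widetilde a_\theta$ is nonincreasing in $\theta$, we have $S_\eta\subset\{\widetilde a_\mu\le\eta\}$. By the definition of $G_\mu$ and the inequality of arithmetic and geometric means,
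$$\int e^{-J\mu\widetilde a_\mu}\,dP=\prod_je^{-\mu/2}\big(1+(e^\mu-1)(1-p_j)\big)\le\Big[e^{-\mu/2}\big(1+(e^\mu-1)(1-p)\big)\Big]^J.$$
The definition of $\mu(p)$ gives $1+(e^\mu-1)(1-p)=\mu e^\mu/(e^\mu-1)$. The right side is therefore exactly $e^{-J\psi(\mu)}$. Markov's inequality yields
$$P(S_\eta)\le e^{-J(E-\mu\eta)}.$$
Mirroring preserves each $p_j$, so the same bound holds for $\widetilde P(\widetilde S_\eta)$.

Thus (3.5) holds. Proposition 3.6.4 gives part (b), and in part (a) it gives
$$\mathcal L_{\rm Kem}\le2e^{-J(E-\delta)}+O(e^{-J^{3/2}})$$
for every $\delta>0$. The sequence of models was arbitrary, so the conclusions are uniform over $\mathcal M_J(p)$.

For the converse, the logistic model with shift $\mu$ lies in $\mathcal M_J(p)$. The reflection $t\mapsto-\mu-t$ exchanges its two distributions, so the minimum defining $C$ is at $s=\frac12$. Hence
$$e^{-C}=\int_0^1\frac{e^{\mu/2}\,du}{1+(e^\mu-1)u}=\frac{\mu e^{\mu/2}}{e^\mu-1}=e^{-\psi(\mu)}.\tag{3.10}$$
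Lemma 3.6.3 completes the proof. ∎

*Proof of Theorem 3.2.3(a) and (b).* Apply $F$ to all statistics, so that their laws become $\nu$ and $\widetilde\nu$. If $Q$ is the empirical measure of the coordinates of $x$, then $a_\theta(x)=Q\alpha_\theta$ and $\widetilde a_\theta(x)=Q\widetilde\alpha_\theta$.

For each $\theta$ we have $\alpha_\theta(0)=\frac12=-\widetilde\alpha_\theta(0)$. So the uniform law $Q_0$ on a short interval $(0,\varepsilon)$ satisfies the constraints defining $I$ strictly. In particular $I$ is finite.

Put $E=E_{\rm Kem}$. Note that $\alpha_0(u)+\widetilde\alpha_0(u)=R(u)-u\ge0$. Therefore $x\in S_\eta$ implies that its empirical measure lies in
$$\Gamma_\eta=\{Q:\ Q\alpha_\theta\ge-\eta,\ Q\widetilde\alpha_\theta\le\eta\text{ for some }\theta\in[0,\psi^{-1}(E)]\}.$$
The functions $\alpha_\theta(u)$ and $\widetilde\alpha_\theta(u)$ are jointly continuous. Hence the sets $\Gamma_\eta$ are weakly compact and decrease to $\Gamma_0$. By lower semicontinuity,
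$$\lim_{\eta\downarrow0}\inf_{\Gamma_\eta}H(\cdot|\nu)=\inf_{\Gamma_0}H(\cdot|\nu)\ge I\ge E.$$
Sanov's upper bound and the mirror argument give (3.5). Proposition 3.6.4 proves (b) and the upper bound in (a).

For the lower bound, assume by symmetry that $E=I$. Given $\delta>0$, choose a feasible pair $(Q,\theta)$ with $H(Q|\nu)<E+\delta$. Mixing in a small amount of $Q_0$ makes both constraints strict and, by convexity, keeps the entropy below $E+\delta$. Sanov's lower bound verifies the hypothesis of Proposition 3.6.5 with exponent $E+\delta$, provided $\delta$ is small. Thus $\ell\ge ne^{-J(E+2\delta)}$ with overwhelming probability. ∎

*Proof of Theorem 3.2.3(c).* Take $\kappa_J\to\infty$. Part (a), Theorem 3.2.1 and Lemma 3.6.3 give the two inequalities. By (3.10), both are equalities when $R=R_\mu$.

Conversely, suppose that $E_{\rm Kem}=C$. The function $s\mapsto\int(R')^s\,du$ is continuous and strictly convex, and equals one at $s=0,1$. Its minimizer $s$ is therefore interior, and $C>0$. Let $Q_*$ have density $e^C(R')^s$. Then
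$$Q_*\log R'=0,\qquad H(Q_*|\nu)=H(Q_*|\widetilde\nu)=C.$$

The continuous function $\theta\mapsto Q_*(\alpha_\theta+\widetilde\alpha_\theta)$ is positive at zero and tends to $-1$. Choose $\theta>0$ at which it vanishes.

If $Q_*\alpha_\theta>0$, then $(1-t)Q_*+t\nu$ is feasible for $I$ when $t>0$ is small. Its entropy is at most $(1-t)C$, a contradiction. The mirror argument excludes $Q_*\alpha_\theta<0$. Hence
$$Q_*\alpha_\theta=Q_*\widetilde\alpha_\theta=0.\tag{3.11}$$

Let $h$ be bounded and orthogonal under $Q_*$ to $1$, $\alpha_\theta$ and $\widetilde\alpha_\theta$. For small $t$ of either sign, $(1+th)Q_*$ is feasible for $I$, and its entropy is
$$C+ts\,Q_*(h\log R')+O(t^2).$$
Thus $Q_*(h\log R')=0$ for every such $h$. It follows that $\log R'$ is a linear combination of $1,\alpha_\theta,\widetilde\alpha_\theta$. The constant term vanishes by (3.11).

Put $v=-\alpha_\theta$ and $\widetilde v=\widetilde\alpha_\theta$. Both increase from $-\frac12$ to $\frac12$ as $u$ runs over $[0,1]$. By (3.2),
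$$dv=e^{\psi(\theta)-\theta v}\,du,\qquad d\widetilde v=e^{\psi(\theta)+\theta\widetilde v}R'\,du.$$
Since $\log R'$ is linear in $(v,\widetilde v)$, there are constants $c,\widetilde c$ such that
$$e^{\widetilde c\widetilde v}\,d\widetilde v=e^{cv}\,dv.\tag{3.12}$$
Integrating over the whole range gives $\psi(|\widetilde c|)=\psi(|c|)$, so $\widetilde c=\pm c$.

Suppose $\widetilde c=-c\ne0$. If $v=\widetilde v$ at an interior point, integrating (3.12) up to that point gives $\cosh(cv)=\cosh(c/2)$, which is impossible. So $v-\widetilde v$ has a constant strict sign on $(0,1)$, contradicting (3.11).

Therefore $\widetilde c=c$, and (3.12) gives $v\equiv\widetilde v$. This says that $G_\theta(u)+G_\theta(1-R(u))=1$, whose solution is $R=R_\theta$. ∎

### Sub-optimality of Additive Methods

A *generalized rank based* classifier, in the terminology of [10], selects the $n_1$ genes with the largest values of $\sum_jg(r_i^j/n)$, for a fixed continuous $g$ on $[0,1]$. Borda's method has $g(z)=-z$.

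**Theorem 3.6.6.** *Let $n\to\infty$ and then $J\to\infty$.*

*(a) A given generalized rank based classifier attains the exponent $E_*(p)$ in the logistic model of accuracy $p$ for at most one $p$. Borda's method attains it for no $p$.*

*(b) Let $d_0=\min(d,1-d)$ and $e^\mu\ge12/d_0$. In the logistic model with shift $\mu$,*
$$\liminf_J\liminf_n\frac1J\log\mathcal L_{\rm Borda}\ge-\log(8e\mu/d_0).$$

As $p\uparrow1$, the minimax exponent is asymptotic to $\frac12\log\frac1{1-p}$. Part (b) bounds Borda's worst-case exponent by $\log\log\frac1{1-p}+O(1)$.

*Proof.* As $n\to\infty$, a statistic at quantile $u$ of $F$ has normalized rank $M(u)+o(1)$, uniformly in $u$, where $M(u)=(1-d)u+dR_\mu(u)$.

(a) We use [10, Theorem 3.6.8]. It applies to identical lists with stochastically ordered classes and positive continuous densities, whose ratio is bounded above and below and converges in the left tail. It states that the exponent is strictly below $C$ unless $g$ is affine in the log posterior odds $g_\star$ given the normalized rank. The logistic model meets these conditions after the change of variable $t\mapsto\log F(t)$.

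Here $g_\star(M(u))=\log R_\mu'(u)+\text{const}$. Writing $1+(e^\mu-1)u=e^{\mu/2+s}$, we find
$$|g_\star'(M(u))|=\frac{4\sinh(\mu/2)}{(1-d)e^s+de^{-s}},\qquad|s|\le\mu/2.$$
The ratio $\sup|g_\star'|/\inf|g_\star'|$ exceeds one and is strictly increasing in $\mu$. It is unchanged by nonconstant affine maps of the score, and a constant score is not consistent. So one score can be optimal for at most one $\mu$, and a linear score for none.

(b) If $u<e^{-\mu}$, then $M(u)\le3d/4$. If $u<d/(8\mu)$, then $M(u)\le d+d/(8\mu)$.

Consider non-DE genes satisfying the first condition on the first $\lceil J/\mu\rceil$ lists and the second on the remaining lists. Their limiting average rank is at most $d-d/(8\mu)$. They make up a limiting fraction at least $e^{-\mu}(d/(8e\mu))^J$ of their class.

By symmetry, a limiting fraction at least $e^{-\mu}((1-d)/(8e\mu))^J$ of the DE genes have limiting average rank at least $d+(1-d)/(8\mu)$. For large $n$, Borda's method puts the whole first group ahead of the whole second group. It must therefore misclassify one group entirely. ∎

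# Chapter 4. Conclusion

In the two-class model with independent statistics, an average pairwise accuracy of $p$ guarantees the error exponent $E_*(p)$ and no more. Kemeny's rule attains this guarantee for every $p$, with no estimation step and with lists of arbitrary and unequal quality. Local search is enough to obtain it.

The results also show what estimating the scores can add. In the setting of [10], where PR-Ranker attains the Chernoff information, its exponent is strictly larger than Kemeny's unless the ROC curve is logistic. In the worst case over models of a given accuracy, no such gain is possible.

The analysis is asymptotic in $J$ and does not determine subexponential factors. It does not cover dependent genes or gene-specific distributions within a class.

# Bibliography

[1] Ahsen, M. E., Vogel, R., Stolovitzky, G. *Unsupervised evaluation and weighted aggregation of ranked predictions.* arXiv:1802.04684 (2018).

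[2] Bartholdi, J., Tovey, C., Trick, M. *Voting schemes for which it can be difficult to tell who won the election.* Social Choice and Welfare 6, 157–165 (1989).

[3] Caragiannis, I., Procaccia, A., Shah, N. *When do noisy votes reveal the truth?* ACM Transactions on Economics and Computation 4 (2016).

[4] Chen, P., Gao, C., Zhang, A. Y. *Partial recovery for top-k ranking: optimality of MLE and suboptimality of the spectral method.* Annals of Statistics 50 (2022).

[5] Chernoff, H. *A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.* Annals of Mathematical Statistics 23, 493–507 (1952).

[6] Dembo, A., Zeitouni, O. *Large Deviations Techniques and Applications.* 2nd edition, Springer (1998).

[7] Dwork, C., Kumar, R., Naor, M., Sivakumar, D. *Rank aggregation methods for the web.* Proceedings of WWW 10, 613–622 (2001).

[8] Fishburn, P. C. *Probabilistic social choice based on simple voting comparisons.* Review of Economic Studies 51, 683–692 (1984).

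[9] Gao, C., Lu, Y., Zhou, D. *Exact exponent in optimal rates for crowdsourcing.* arXiv:1605.07696 (2016).

[10] Huang, Y. *Overcoming the Common Challenges in Differential Gene Expression Analysis Studies.* Ph.D. dissertation, University of California, Berkeley (2019).

[11] Huber, P. J. *A robust version of the probability ratio test.* Annals of Mathematical Statistics 36, 1753–1758 (1965).

[12] Kemeny, J. G. *Mathematics without numbers.* Daedalus 88, 577–591 (1959).

[13] Korba, A., Clémençon, S., Sibony, E. *A learning theory of ranking aggregation.* Proceedings of AISTATS (2017).

[14] Lin, S., Ding, J. *Integration of ranked lists via cross entropy Monte Carlo with applications to mRNA and microRNA studies.* Biometrics 65, 9–18 (2009).

[15] Munos, R., et al. *Nash learning from human feedback.* Proceedings of ICML (2024).

[16] Peters, D. *Kemeny rank aggregation is NP-hard for three voters.* arXiv:2607.25540 (2026).

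[17] Hájek, J., Šidák, Z. *Theory of Rank Tests.* Academic Press (1967).

[18] Shah, N. B., Wainwright, M. J. *Simple, robust and optimal ranking from pairwise comparisons.* Journal of Machine Learning Research 18 (2018).

[19] Young, H. P. *Condorcet's theory of voting.* American Political Science Review 82, 1231–1244 (1988).

[20] Havet, F., Thomassé, S. *Median orders of tournaments: a tool for the second neighborhood problem and Sumner's conjecture.* Journal of Graph Theory 35, 244–256 (2000).

[21] Breitling, R., Armengaud, P., Amtmann, A., Herzyk, P. *Rank products: a simple, yet powerful, new method to detect differentially regulated genes in replicated microarray experiments.* FEBS Letters 573, 83–92 (2004).

# Appendix A

## A.1 Proof of Lemma 3.5.1

Fix $\epsilon\in(0,1)$. We show that (i) and (ii), with $\epsilon$ in place of $\epsilon_J$, fail with probability at most $e^{-cJ^2}$ for $J\ge J_0$. The constants $c>0$ and $J_0$ depend only on $\epsilon$ and $d$. The mirror images follow in the same way, since both classes have size at least $n\min(d/2,1-d)$. Letting $\epsilon=\epsilon_J$ tend to zero slowly enough then proves the lemma.

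**Part (i).** For $\theta\le1/\epsilon$, $|\lambda|\le4$ and $x\in\mathbb R^J$, put
$$\varphi_j(t)=\theta\big(\tfrac12-G_\theta(F_j(t))\big)+\tfrac\lambda2\operatorname{sgn}(t-x_j).$$
Its supremum norm and total variation are at most $L=4+1/\epsilon$.

Partition the line into $N$ intervals of $F_j$-mass $1/N$. On each interval replace $\varphi_j$ by its supremum, rounded up to a multiple of $1/N$. The resulting function $\bar\varphi_j\ge\varphi_j$ satisfies $\int(\bar\varphi_j-\varphi_j)\,dF_j\le(L+1)/N$. For a suitable $N=N(\epsilon)$, therefore,
$$\log\int e^{\bar\varphi_j}\,dF_j\le\log\int e^{\varphi_j}\,dF_j+\epsilon/2.$$
For each $j$, the number of possible functions $\bar\varphi_j$ is at most some $K=K(\epsilon)$.

Fix a tuple $(\bar\varphi_j)$ and a set $B$ of $k$ non-DE genes. By Markov's inequality, the event
$$\frac1{Jk}\sum_{y\in B}\sum_j\bar\varphi_j(y_j)>\frac1J\sum_j\log\int e^{\bar\varphi_j}\,dF_j+\tau(k)+\frac\epsilon2$$
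has probability at most $(k/n)^ke^{-kJ\epsilon/2}$. There are at most $(en/k)^k$ such sets. For large $J$, the union over all tuples and all $k\ge J$ has probability at most
$$K^J\sum_{k\ge J}e^{k(1-J\epsilon/2)}\le e^{-\epsilon J^2/4}.$$

Outside this union, for all $B,\theta,\lambda,x$,
$$\theta a_\theta(B)+\lambda m(x,B)\le\frac1J\sum_j\log\int e^{\varphi_j}\,dF_j+\tau(|B|)+\epsilon.$$
By (3.3) and Hoeffding's lemma, the first term on the right equals
$$-\psi(\theta)+\frac1J\log\int e^{J\lambda m(x,y)}\,P_\theta(dy)\le-\psi(\theta)+\lambda a_\theta(x)+\lambda^2/8.$$
The choice $\lambda=4(m(x,B)-a_\theta(x))$ proves (i).

**Part (ii).** Choose a finite grid in $[0,1/\epsilon]$ such that each $\theta$ has a grid point $\theta_0\ge\theta$ with $\psi(\theta_0)\le\psi(\theta)+\epsilon/4$. By (3.1), the condition $|a_{\theta_0}|\le\epsilon^2/4$ implies $a_\theta\ge-\epsilon$.

Under $P_{\theta_0}$, the variable $a_{\theta_0}$ is an average of $J$ independent uniform variables on $[-\frac12,\frac12]$. The condition therefore has $P_{\theta_0}$-probability at least $\frac12$ for large $J$. By (3.3),
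$$P\big(|a_{\theta_0}|\le\epsilon^2/4\big)\ge\tfrac12e^{-J(\psi(\theta)+\epsilon/2)}.$$

The number of non-DE genes meeting the condition is binomial. For large $J$ its mean is at least $2ne^{-J(\psi(\theta)+\epsilon)}$, which is at least $2J^2$ in the case considered. It falls below half its mean with probability at most $e^{-J^2/4}$. A union bound over the grid completes the proof. ∎

## A.2 Standard Large Deviation Results

**Sanov's theorem** [6, Theorem 6.2.10]. Let $Q_J$ be the empirical measure of $J$ independent draws from a law $\nu$ on $[0,1]$. For weakly closed $\Gamma$,
$$\limsup_JJ^{-1}\log\mathbb P(Q_J\in\Gamma)\le-\inf_\Gamma H(\cdot|\nu).$$
For weakly open $\Gamma$, the reverse inequality holds with $\liminf$. The function $H(\cdot|\nu)$ is convex and weakly lower semicontinuous.

**Chernoff's theorem** [5]; see also [6, Section 3.4]. If $\nu$ and $\widetilde\nu$ are mutually absolutely continuous with Chernoff information $C$, then $\min(\nu^{\otimes J},\widetilde\nu^{\otimes J})$ has mass $e^{-J(C+o(1))}$.

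**Hoeffding's bounds.** If $Y$ is an average of $J$ independent variables in $[-\frac12,\frac12]$, then $\log\mathbb Ee^{J\lambda(Y-\mathbb EY)}\le J\lambda^2/8$. Consequently $\mathbb P(Y\le\mathbb EY-\eta)\le e^{-2J\eta^2}$.

**Binomial tails.** If $Z$ is binomial, then $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$, and $\mathbb P(Z\ge t)\le2^{-t}$ whenever $t\ge6\,\mathbb EZ$.

**The Dvoretzky–Kiefer–Wolfowitz inequality.** The empirical distribution function $F_n$ of $n$ independent draws from $F$ satisfies $\mathbb P(\sup|F_n-F|>\eta)\le2e^{-2n\eta^2}$.
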